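# The Tetrahedral Angle Is the Sharp High-Order Threshold for Trace-Regularized Fiber Recovery

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen, Dai, and Han represent a fiber orientation distribution as a sum of squares and penalize a weighted trace of its Gram matrix, as a heuristic count of the fibers. We ask when this penalty selects the fibers. A mixture $\sum_k w_k(a_k\cdot z)^{2d}$, with positive weights and unit directions $a_k\in\mathbb R^3$, has a Gram matrix with one square per fiber. We prove that, for all $d$ above an absolute constant, this matrix is the unique minimizer of the penalty whenever every crossing angle is at least $\arccos(1/3)\approx70.5^\circ$. If one angle is smaller, the matrix is not a minimizer once $d$ is large in terms of that angle. Hence at most four fibers can be recovered at all large orders, and four only when they are the diagonals of a cube. For two fibers the positive result holds for every $d\ge2$, and the critical cosine is $\frac13+\frac{\log d}{9d}+O(1/d)$.

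## 1. Introduction

In diffusion MRI, the nerve fibers in a voxel are described by a fiber orientation distribution (FOD) on the unit sphere. Chen, Dai, and Han [7] model the FOD by a ternary form $f=u^\top Xu$ of order $2d$, where $u$ lists the monomials of degree $d$ and $X\succeq0$. They add the regularizer $\langle E^{-1},X\rangle$ to a least squares fit, where $E$ is the diagonal matrix of multinomial coefficients. The regularizer is the sum of the eigenvalues of $Xu=\lambda Eu$. It is motivated by a link between these eigenvalues and the fibers, and it is proposed as a heuristic.

A form usually has many Gram matrices, and they all fit the data equally well. The regularizer alone chooses among them. We test its choice on the usual higher order tensor model of crossing fibers [14, 2],

$$f=\sum_{k=1}^K w_k\ell_k^{2d},\qquad \ell_k(z)=a_k\cdot z,\qquad w_k>0, \tag{1.1}$$

where the $a_k\in\mathbb S^2$ are pairwise nonparallel. The squares of the forms $\sqrt{w_k}\,\ell_k^d$ define the *fiber Gram matrix* $X_0$. Our question is when $X_0$ minimizes the regularizer among all Gram matrices of $f$. At high order, the answer depends only on

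$$\gamma:=\max_{j\ne k}|a_j\cdot a_k|,$$

with $\gamma:=0$ if $K=1$.

**1.1. Gram matrices of least trace.** The positive semidefinite Gram matrices of a form make up its Gram spectrahedron. Chua et al. [8] survey these sets and treat linear optimization over them for binary sextics. Scheiderer [13] studies their extreme points for binary forms. Taveira Blomenhofer [16] obtains unique decompositions when the spectrahedron is a single point. The closest work is that of Abbasi et al. [1]. They call the least trace the sos-norm, write down its dual program, and use it to bound approximate Pythagoras numbers. We know of no earlier result that locates the minimizer for the forms (1.1) in general degree.

**1.2. Separation conditions.** Recovery theorems exist for other convex programs. Bendory, Dekel, and Feuer [5] recover point masses on the sphere from harmonics of degree at most $N$ under a separation of order $1/N$. Tang and Shah [15] and Li et al. [11] give sufficient incoherence conditions for tensor decomposition by nuclear norm minimization. Like these authors, and like Candès and Recht [6], we construct a dual certificate. Ours must have prescribed derivatives up to order $d$ at every fiber, and the separation it needs does not shrink as $d$ grows. Multiple interpolation in the same norm was studied for binary forms by Cruz, Massaneda, and Ortega-Cerdà [9].

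**1.3. Contributions.** Throughout, $d\ge2$. A set of directions is *exact* at order $2d$ if $X_0$ is the unique minimizer for all positive weights. It *fails* at order $2d$ if $X_0$ is not a minimizer for any positive weights.

1. *We find the sharp threshold at high order.* There is an absolute constant $d_0$ such that every set with $\gamma\le1/3$ is exact for all $d\ge d_0$. Every set with $\gamma>1/3$ fails for all sufficiently large $d$ (Theorem 4.6).

2. *We locate the transition for two fibers.* A pair with $\gamma\le1/3$ is exact at every order. The transition occurs at $\gamma=\frac13+\frac{\log d}{9d}+O(1/d)$ (Theorem 3.1 and Corollary 3.2).

3. *We give results at each fixed order.* Triples with $\gamma\le1/5$ are exact, and almost all sets of four or more directions fail (section 5). The latter agrees with the rule in [7] of keeping the rank at most three.

We do not compute $d_0$, and we leave open whether $d_0=2$ works.

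**1.4. Outline of the paper.** Section 2 gives a test for exactness and a test for failure. Section 3 treats two fibers. Section 4 treats three and four fibers and proves the main theorem. Section 5 concerns fixed orders, and section 6 concludes. Two estimates are proved in the appendix.

## 2. The regularizer and the fiber Gram matrix

**2.1. The selection problem.** On $\mathbb C^3$, the dot product is bilinear and $|\cdot|$ is the Hermitian norm. Real forms of degree $m$ carry the Bombieri inner product, in which monomials are orthogonal and $\|z^\alpha\|^2=\binom m\alpha^{-1}$. It is the Euclidean inner product of the associated symmetric tensors, so it is orthogonally invariant. We use the following standard facts (cf. [4, 12]):

$$\langle p,(b\cdot z)^m\rangle=p(b),\qquad |p(b)|\le\|p\|\,|b|^m,\qquad \|pq\|\le\|p\|\,\|q\|, \tag{2.1}$$

$$\|p\|^2=\binom{m+2}{2}\int|p|^2\,d\sigma. \tag{2.2}$$

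Here $b\in\mathbb C^3$, the pairing is extended bilinearly, and $\sigma$ is the uniform probability measure on the unit sphere of $\mathbb C^3$.

If $X$ is the Gram matrix of a representation $f=\sum_iq_i^2$, then $\langle E^{-1},X\rangle=\sum_i\|q_i\|^2$. We study the program

$$\min\{\langle E^{-1},X\rangle:\ u^\top Xu=f,\ X\succeq0\}. \tag{2.3}$$

The feasible point $X_0=\sum_kw_kEu(a_k)u(a_k)^\top E$ has value $\sum_kw_k$. Its generalized eigenvectors with nonzero eigenvalue span the same space as the vectors $u(a_k)$, which is the behavior sought in [7].

Program (2.3) is the small-noise limit of model (2.30) of [7]. That model minimizes

$$\tfrac12|S-\Phi\mathcal A(X)|^2+\mu\langle E^{-1},X\rangle$$

over all $X\succeq0$ for which $u^\top Xu$ has unit mass. Here $\mathcal A(X)$ is the coefficient vector of $u^\top Xu$.

**Lemma 2.1.** *Suppose $\Phi$ has full column rank, $f$ has unit mass, and $S=\Phi\mathcal A(X_0)+\epsilon$. If $\mu\downarrow0$ and $|\epsilon|^2/\mu\to0$, then the solutions of the model stay bounded, and all their accumulation points solve (2.3).*

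*Proof.* Let $m_*$ be the value of (2.3). Comparison with a solution of (2.3) shows that the optimal value of the model is at most $\frac12|\epsilon|^2+\mu m_*$. Hence its solutions satisfy $\langle E^{-1},X\rangle\le m_*+o(1)$ and $\mathcal A(X)\to\mathcal A(X_0)$. ∎

In this limit, the solutions converge to $X_0$ for an exact set and stay away from $X_0$ for a failing set.

**2.2. Two tests.** For forms of degree $2d$, write $p\equiv_kp'$ if $p-p'$ vanishes to order at least $d+1$ at $a_k$. Taking $\ell_k$ as a coordinate shows that this is equivalent to $\langle p-p',\ell_k^dq\rangle=0$ for all $q$ of degree $d$.

A real form $\psi$ of degree $2d$ is a *corrector* if

$$\psi\equiv_k g_k:=\sum_{j\ne k}\ell_j^{2d}\qquad(k=1,\dots,K).$$

Given a corrector, put

$$h:=\sum_k\ell_k^{2d}-\psi,\qquad N(q):=\|q\|^2-\langle h,q^2\rangle,\qquad \mathcal F:=\operatorname{span}\{\ell_1^d,\dots,\ell_K^d\},$$

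where $q$ is a real form of degree $d$. Since $h\equiv_k\ell_k^{2d}$, we have

$$\langle h,\ell_k^dq\rangle=q(a_k)=\langle\ell_k^d,q\rangle. \tag{2.4}$$

The first test is complementary slackness for the dual program of [1].

**Lemma 2.2.** *Suppose the products $\ell_j^d\ell_k^d$, $j\le k$, are linearly independent and $\psi$ is a corrector. If $N(q)>0$ for all $q\notin\mathcal F$, then the directions are exact. This positivity holds if $|\langle\psi,q^2\rangle|<\|q\|^2$ for all $q\ne0$, and in particular if $\|\psi\|<1$.*

*Proof.* By (2.4), $\mathcal F$ lies in the kernel of the bilinear form of $N$, and $\langle h,f\rangle=\sum_kw_k$. So every representation $f=\sum_iq_i^2$ satisfies

$$\sum_i\|q_i\|^2=\sum_kw_k+\sum_iN(q_i)\ge\sum_kw_k.$$

Equality forces every $q_i$ into $\mathcal F$. The independence of the products then gives $X=X_0$.

Forms in $\mathcal F^\perp$ vanish at every $a_k$. Hence $N(q)=\|q\|^2+\langle\psi,q^2\rangle$ on $\mathcal F^\perp$, and the last assertion follows from (2.1). ∎

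**Lemma 2.3.** *Let $I\subseteq\{1,\dots,K\}$. Suppose $q$ and $p_k$, $k\in I$, are real forms of degree $d$ in the $\ell_k$, $k\in I$, such that*

$$q^2=\sum_{k\in I}\ell_k^dp_k,\qquad \|q\|^2<\sum_{k\in I}p_k(a_k).$$

*Then the directions fail.*

*Proof.* Put $f_I=\sum_Iw_k\ell_k^{2d}$ and $s=\sum_Ip_k^2/(4w_k)$. By a theorem of Hurwitz [10], $\sum_i\frac{\alpha_i}{2d}x_i^{2d}\pm x^\alpha$ is a sum of squares whenever $|\alpha|=2d$. Take as variables a maximal independent subset of $\{\ell_k\}_{k\in I}$. It follows that $Mf_I-s$ is a sum of squares for large $M$. For $\varepsilon>0$,

$$(1+M\varepsilon^2)f_I=\varepsilon q^2+\sum_Iw_k\Big(\ell_k^d-\frac{\varepsilon p_k}{2w_k}\Big)^2+\varepsilon^2(Mf_I-s).$$

This represents $f_I$ at the cost

$$\sum_Iw_k+\varepsilon\Big(\|q\|^2-\sum_Ip_k(a_k)\Big)+O(\varepsilon^2),$$

which is less than $\sum_Iw_k$ for small $\varepsilon$. Now add the squares of the remaining fibers. ∎

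## 3. Two fibers

For $0\le c<1$, put

$$b:=\frac{2c}{1-c},\qquad \chi:=\frac{1-c}{1+c}.$$

Note that $b\le1$ exactly when $c\le1/3$.

**Theorem 3.1.** *Let $c=|a_1\cdot a_2|$.*

(i) *The pair $\{a_1,a_2\}$ is exact if $c\le1/3$, or if $b^d<\chi\sqrt{2d/\pi}$.*

(ii) *If $b^d>4\sqrt d/\chi^2$, then every set of directions containing the pair fails.*

*Proof.* After a sign change and a rotation, $a_{1,2}=\big(\sqrt{(1+c)/2},\pm\sqrt{(1-c)/2},0\big)$. For $\theta\in[0,2\pi]$, define

$$z_\theta:=\sqrt b\,\big(\sqrt\chi\cos\tfrac\theta2,\ i\sin\tfrac\theta2,\ 0\big),\qquad dP:=\frac{1-c^2}{1-2c\cos\theta+c^2}\,\frac{d\theta}{2\pi}.$$

Then $\ell_1(z_\theta)=\sqrt c\,e^{i\theta/2}$ and $\ell_2(z_\theta)=\sqrt c\,e^{-i\theta/2}$. The Poisson kernel lies between $\chi$ and $1/\chi$, and $\int e^{im\theta}dP=c^{|m|}$.

Let $\psi(z):=\int(z_\theta\cdot z)^{2d}dP$. It is real, by the symmetry $\theta\mapsto2\pi-\theta$, and $\langle\psi,p\rangle=\int p(z_\theta)\,dP$. For $0\le m\le d$,

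$$\langle\psi,\ell_1^{d+m}\ell_2^{d-m}\rangle=c^{d+m}=\langle\ell_2^{2d},\ell_1^{d+m}\ell_2^{d-m}\rangle.$$

Both $\psi$ and $\ell_2^{2d}$ are orthogonal to the multiples of $z_3$. Thus $\psi\equiv_1\ell_2^{2d}$, and by symmetry $\psi$ is a corrector for the pair.

(i) By (2.1), $|\langle\psi,q^2\rangle|\le\|q\|^2\int|z_\theta|^{2d}dP$, where

$$|z_\theta|^2=b\big(1-(1-\chi)\cos^2\tfrac\theta2\big).$$

If $c\le1/3$, then $|z_\theta|<1$ almost everywhere. If $c>1/3$, then $1-\chi\ge1/2$. Using $|\cos\frac\theta2|\ge|\theta-\pi|/\pi$, we get

$$\int|z_\theta|^{2d}dP\le\frac{b^d}{2\pi\chi}\int_{\mathbb R}e^{-dt^2/(2\pi^2)}\,\mathrm dt=\frac{b^d}{\chi}\sqrt{\frac{\pi}{2d}}.$$

Under either hypothesis the integral is less than $1$, and Lemma 2.2 applies.

(ii) Let $q$ be a form of degree $d$ in $z_1,z_2$. Expanding in $\ell_1,\ell_2$ gives $q^2=\ell_1^dp_1+\ell_2^dp_2$. By (2.4), $p_1(a_1)+p_2(a_2)=\langle h,q^2\rangle$. So by Lemma 2.3, it suffices to find such a $q$ with $N(q)<0$.

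Take $q=z_1^jz_2^{d-j}$, where $j\in\{0,1\}$ and $d-j$ is odd. Then $\|q\|^2=d^{-j}$ and

$$q(z_\theta)^2=-b^d\chi^j\cos^{2j}\tfrac\theta2\,\sin^{2d-2j}\tfrac\theta2.$$

The trigonometric factor has mean $\binom{2d}d4^{-d}(2d-1)^{-j}$ with respect to $d\theta/2\pi$, and $\binom{2d}d4^{-d}\ge1/(2\sqrt d)$. Therefore

$$N(q)\le\|q\|^2+\int q(z_\theta)^2dP\le\|q\|^2\Big(1-\frac{\chi^2b^d}{4\sqrt d}\Big)<0.\qquad∎$$

**Corollary 3.2.** *There is a constant $C$ such that, for large $d$, a pair is exact if $c\le\frac13+\frac{\log d}{9d}-\frac Cd$ and fails if $c\ge\frac13+\frac{\log d}{9d}+\frac Cd$.*

*Proof.* Both $b^d/\chi$ and $\chi^2b^d$ increase with $c$, and $\log b=\frac92(c-\frac13)+O((c-\frac13)^2)$. Apply Theorem 3.1. ∎

## 4. Three and four fibers

Adding the correctors of the pairs does not in general give a corrector, since each one disturbs the derivatives at the other fibers. We instead expand $g_k$ in quadratic forms that vanish at every fiber.

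Until Theorem 4.6, we assume $\gamma\le1/3$ and $K\ge3$. The letters $C$ and $c_0$ denote positive absolute constants that may change from line to line.

**Lemma 4.1.** *The matrix of inner products of any three directions has eigenvalues at least $1/3$. Moreover, $K\le4$, and if $K=4$ the directions are the diagonals of a cube. In all cases the products $\ell_j^d\ell_k^d$, $j\le k$, are linearly independent.*

*Proof.* Gershgorin's theorem gives the first claim, and hence the independence of the products when $K=3$.

The matrix $(a_j\cdot a_k)$ has trace $K$ and rank at most $3$. As in Welch's bound [17], this gives $K^2/3\le K+K(K-1)/9$, so $K\le4$.

Let $K=4$. After relabeling and sign changes, $\sum_k\lambda_ka_k=0$ with $0\le\lambda_k\le\lambda_1=1$. The inner product with $a_1$ forces every $\lambda_k=1$. The inner products with each $a_j$ then give $a_j\cdot a_k=-1/3$ for $j\ne k$. These are the diagonals of a cube.

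Suppose $\sum_{j,k}M_{jk}\ell_j^d\ell_k^d=0$ with $M$ symmetric, and let $m=|M_{ii}|$ be the largest absolute diagonal entry. Where the other two linear forms vanish, $\ell_j=-\ell_k$. This gives $2|M_{jk}|=|M_{jj}+M_{kk}|\le2m$. Evaluation at $a_i$ gives $m\le(6\cdot3^{-d}+9\cdot9^{-d})m$. Hence $M=0$. ∎

**4.1. A quadratic map that vanishes at the fibers.** Fix $a:=a_3$, let $\Pi:=a^\perp$, and put $\kappa:=1/\sqrt8$. For $j=1,2$, write $a_j=c_ja+s_jt_j$ with $s_j>0$ and $t_j\in\Pi$ a unit vector. Put $\kappa_j:=c_j/s_j$. Then

$$s_j\ge\frac{\sqrt8}3,\qquad|\kappa_j|\le\kappa,\qquad|t_1\cdot t_2|=\frac{|a_1\cdot a_2-c_1c_2|}{s_1s_2}\le\frac12.$$

We need a cubic tensor of small norm for which $(\kappa_j,t_j)$ are Z-eigenpairs. We identify a linear form on $\Pi$ with the vector that represents it.

**Lemma 4.2.** *There is a real symmetric trilinear form $T$ on $\Pi$ such that $T(t_j,t_j,\cdot)=\kappa_jt_j$ for $j=1,2$, and $|T|\le\kappa$ on triples of real unit vectors. There is also $n\in\Pi$ with $n\cdot t_j=\kappa_j$ and $|n|\le2\kappa$.*

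*Proof.* The pairs $(\kappa_1,\kappa_2)$ for which the claims hold form a convex set, so we may assume $\kappa_j=\pm\kappa$. Changing the signs of the $t_j$, we may assume $\kappa_1=\kappa_2=\kappa$.

Let $\nu=(t_1+t_2)/(1+t_1\cdot t_2)$. Then $\nu\cdot t_j=1$ and $|\nu|\le2$. Take $n=\kappa\nu$ and

$$T(v,v,v)=\tfrac\kappa2\big(3(\nu\cdot v)(v\cdot v)-(\nu\cdot v)^3\big).$$

Differentiation gives $T(t_j,t_j,\cdot)=\kappa t_j$. Since $|3r-r^3|\le2$ for $|r|\le2$, we have $|T(v,v,v)|\le\kappa$ on real unit vectors. By Banach's theorem [3], a symmetric multilinear form on a Euclidean space attains its norm on the diagonal. ∎

Write $z\in\mathbb C^3$ as $z=\xi a+v$ with $v$ in the complexified plane $\Pi_{\mathbb C}$. Define

$$\Gamma(v):=T(v,v,\cdot),\qquad y(z):=\sqrt2\,\big(\xi v-\Gamma(v)\big)\in\Pi_{\mathbb C}. \tag{4.1}$$

By Lemma 4.2, $y$ vanishes at $a_1$, $a_2$, and $a_3$.

**Lemma 4.3.** *We have $|y(z)|\le|z|^2$. On the unit sphere of $\mathbb C^3$, put*

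$$\eta:=(1-|y|^2)^{1/2},\qquad\Theta:=d^{-1/2}\exp(-d\eta^2/10).$$

(i) $\int\Theta^2d\sigma\le Cd^{-5/2}$.

(ii) *If $\lambda_1,\lambda_2$ are linear forms of norm at most $1$ on $\Pi_{\mathbb C}$ and $|z|=1$, then*

$$|\lambda_1(v)\lambda_2(v)|\le C\big(|\lambda_1(y)\lambda_2(y)|+\eta\big).$$

The proof is in Appendix A.

**4.2. Expansion at one fiber.** Put $v_0:=\sqrt2/5$.

**Lemma 4.4.** *Let $W$ be a real quadratic form such that $W(a)=1$, $|W(z)|\le\frac32|z|^2$ on $\mathbb C^3$, and $|W(a+v)|\ge\frac{16}{25}$ for $v\in\Pi_{\mathbb C}$ with $|v|\le v_0$. Then there are real forms $G_m$ of degree $m$ on $\Pi$ such that*

$$g_3\equiv_3\sum_{m=0}^dW^{d-m}G_m(y), \tag{4.2}$$

$$|G_m(y)|\le Cd^{-1/2}(9/16)^{d-m}|y|^m\qquad(y\in\Pi_{\mathbb C}). \tag{4.3}$$

*Moreover, $\sum_{m=0}^d|W^{d-m}G_m(y)|\le C\Theta$ on the unit sphere.*

The proof is in Appendix A.

**4.3. The corrector.** We now assemble these expansions.

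**Theorem 4.5.** *If $\gamma\le1/3$ and $K\in\{3,4\}$, there is a corrector with $\|\psi\|^2\le Cd^{-1/2}$.*

*Proof.* Sections 4.1 and 4.2 apply with any of $a_1,a_2,a_3$ in the role of $a$. Call the resulting functions $\Theta_1,\Theta_2,\Theta_3$. By (2.2) and Lemma 4.3(i), it suffices to find a corrector with $|\psi|\le C(\Theta_1+\Theta_2+\Theta_3)$ on the unit sphere.

*Step 1: coordinates.* Write $z=x_1a_1+x_2a_2+x_3a_3$. By Lemma 4.1, $|x_k|\le\sqrt3|z|$. For $k\le3$, a form of degree $2d$ is $\equiv_k0$ exactly when its degree in $x_k$ is less than $d$.

Define linear coordinates $Y_1,Y_2$ on $\Pi_{\mathbb C}$ by $y=\sqrt2(Y_1s_1t_1+Y_2s_2t_2)$. Their norms lie between $1/\sqrt2$ and $\sqrt{3/2}$. We have $v=x_1s_1t_1+x_2s_2t_2$, so $y(z)=\sqrt2x_3v$ modulo the ideal $(x_1,x_2)^2$. Since $y$ vanishes at $a_1$ and $a_2$,

$$Y_j(y(z))=x_jx_3+\text{const}\cdot x_1x_2\qquad(j=1,2). \tag{4.4}$$

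In particular, $y$ has degree at most one in each $x_k$.

*Step 2: a quadratic form shared by two fibers.* Let $\{i,j,k\}=\{1,2,3\}$. Consider the quadratic forms that vanish at $a_1,a_2,a_3$ and are invariant under reflection in the plane of $a_j,a_k$. Each is a binary form on that plane plus a multiple of the squared normal coordinate. Vanishing at $a_j,a_k$ fixes the binary form up to scale, and vanishing at $a_i$ then fixes the multiple. So exactly one such form $Q_{jk}=Q_{kj}$ has coefficient $1$ at $x_jx_k$.

For $j=1,2$, the form $t_j\cdot y$ is invariant under reflection in the plane of $a_j,a_3$, because $T(t_j,t_j,\cdot)$ is parallel to $t_j$. With (4.4), this gives

$$Q_{j3}=\frac{t_j\cdot y}{\sqrt2s_j}=Y_j+\text{const}\cdot Y_{3-j},\qquad|Q_{j3}|\le\tfrac34|y|. \tag{4.5}$$

*Step 3: four fibers.* By Lemma 4.1, we may take the fibers to be the lines through $(\pm1,\pm1,\pm1)$. For the pair $(1,1,1)$, $(1,-1,-1)$, the form of Step 2 is a multiple of $2z_1^2-z_2^2-z_3^2$. By symmetry, every $Q_{jk}$ is diagonal. So by (4.5), $y$ is invariant under sign changes of the coordinates.

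The form $W=z\cdot z$ satisfies the hypotheses of Lemma 4.4, since $W(a+v)=1+v\cdot v$. Let $\psi$ be the right side of (4.2). It is invariant under sign changes, and these permute the four fibers transitively. Hence $\psi\equiv_kg_k$ for all four $k$, and $|\psi|\le C\Theta_3$.

*Step 4: three fibers, terms with $m<d$.* Now let $K=3$. We have $x_3=\xi-n\cdot v$, as one checks at $a_1,a_2,a_3$. Since $|n|^2\le1/2$ and $|n|v_0\le1/5$, the form $W=x_3^2$ satisfies the hypotheses of Lemma 4.4. By (4.4), the terms of (4.2) with $m<d$ have degree less than $d$ in $x_1$ and in $x_2$. So they are $\equiv_10$ and $\equiv_20$.

*Step 5: three fibers, the term $m=d$.* Write $c_{jk}=a_j\cdot a_k$. The coefficient of $x_j^dx_k^d$ in $g_k$ is

$$\mu_{jk}=\binom{2d}d\big(c_{jk}^d+c_{ij}^dc_{ik}^d\big)=\mu_{kj},\qquad|\mu_{jk}|\le2d^{-1/2}(4/3)^d. \tag{4.6}$$

By (4.2), (4.4), and Step 4, $\mu_{j3}$ is also the coefficient of $Y_j^d$ in $G_d$. So there is a form $B$ of degree $d-2$ on $\Pi$ such that

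$$G_d-\sum_{j=1,2}\mu_{j3}Q_{j3}^{d-1}Y_j=Y_1Y_2B. \tag{4.7}$$

Define

$$V_{jk}:=\mu_{jk}Q_{jk}^{d-1}x_jx_k,\qquad U_3:=\sum_{m<d}x_3^{2(d-m)}G_m(y)+x_1x_2x_3^2B(y).$$

By (4.4), replacing a factor $Y_j$ by $x_jx_3$ in (4.7) changes only terms in $(x_1,x_2)^{d+1}$. Hence

$$g_3\equiv_3U_3+V_{13}+V_{23}.$$

Counting degrees gives $U_3\equiv_10$, $U_3\equiv_20$, and $V_{12}\equiv_30$. Define $U_1,U_2$ in the same way at $a_1,a_2$. Since $V_{jk}=V_{kj}$, the form

$$\psi:=U_1+U_2+U_3+V_{12}+V_{13}+V_{23}$$

is a corrector.

*Step 6: its size.* By (4.5) and (4.6), $|V_{j3}|\le Cd^{-1/2}|y|^{d-1}\le C\Theta_3$ on the unit sphere. Lemma 4.4 bounds the sum in $U_3$. It remains to bound the term with $B$. From (4.3) and (4.5)–(4.7),

$$|Y_1Y_2B|\le Cd^{-1/2}|y|^d\qquad\text{on }\Pi_{\mathbb C}.$$

We use a division estimate. Suppose a form $p$ of degree $d$ on $\mathbb C^2$ is divisible by $y_1$ and $|p|\le|y|^d$. Then $|p/y_1|\le\sqrt{ed}\,|y|^{d-1}$. This is immediate where $|y_1|^2\ge|y|^2/d$. Elsewhere, set $y_2=1$ and apply the maximum principle on the disc $|y_1|^2\le1/(d-1)$.

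It follows that $|Y_1B|$ and $|Y_2B|$ are at most $C|y|^{d-1}$, and so $|B|\le C|y|^{d-2}$. On the unit sphere, Lemma 4.3(ii) and $|y|\le e^{-\eta^2/2}$ now give

$$|x_1x_2x_3^2B|\le C\big(|Y_1Y_2B|+\eta|B|\big)\le Cd^{-1/2}(1+\sqrt d\,\eta)e^{-d\eta^2/2}\le C\Theta_3.$$

The same bounds hold at $a_1$ and $a_2$. ∎

We can now state the main theorem.

**Theorem 4.6.** *There is an absolute constant $d_0$ for which the following hold.*

(i) *If $\gamma\le1/3$, the directions are exact for all $d\ge d_0$.*

(ii) *If $\gamma>1/3$, the directions fail whenever*

$$\Big(\frac{2\gamma}{1-\gamma}\Big)^d>4\sqrt d\,\Big(\frac{1+\gamma}{1-\gamma}\Big)^2,$$

*and hence for all sufficiently large $d$.*

*In particular, a set of four or more directions is exact at infinitely many orders if and only if it consists of the diagonals of a cube.*

*Proof.* For (i), use Lemma 2.2 with $\psi=0$ if $K=1$, and Theorem 3.1(i) if $K=2$. If $K\ge3$, combine Lemma 4.1, Theorem 4.5, and Lemma 2.2. Part (ii) is Theorem 3.1(ii) for a closest pair. The last assertion follows from (i), (ii), and Lemma 4.1. ∎

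## 5. Fixed orders

**5.1. Three fibers.** With more separation, a cruder corrector works for every $d\ge2$.

**Proposition 5.1.** *Three directions with $\gamma\le1/5$ are exact at every order.*

*Proof.* Use the coordinates $x_k$ of Step 1. Let $\psi$ have the same coefficient as $g_k$ at $x^\alpha$ when $\alpha_k\ge d$, and coefficient $0$ when all $\alpha_k<d$. This is consistent by (4.6), and $\psi$ is a corrector.

Write its coefficients as $\binom{2d}\alpha\epsilon_\alpha$. If $\alpha_3\ge d$, then $|\epsilon_\alpha|\le5^{-\alpha_3}(5^{-\alpha_1}+5^{-\alpha_2})$, and similarly for the other indices. Gershgorin's theorem gives $|x|^2\le\frac53|z|^2$. Changing coordinates in the symmetric tensor of $\psi$ and grouping by $m=\alpha_1+\alpha_2$, we obtain

$$\|\psi\|^2\le\Big(\frac53\Big)^{2d}\sum_\alpha\binom{2d}\alpha\epsilon_\alpha^2\le6\Big(\frac53\Big)^{2d}5^{-4d}\sum_{m=0}^d\binom{2d}m(26^m+10^m).$$

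For $d\ge2$, we have $\binom{2d}m\le\frac38 4^d$ and $\sum_{m\le d}(26^m+10^m)\le\frac54 26^d$. Thus $\|\psi\|^2\le\frac{45}{16}(104/225)^d<1$, and Lemma 2.2 applies. ∎

**5.2. Four or more fibers.** Here there is an algebraic obstruction at each order.

**Proposition 5.2.** *For every $d\ge2$ and $K\ge4$, almost all $(a_1,\dots,a_K)\in(\mathbb S^2)^K$ fail.*

*Proof.* The signed $3\times3$ minors $\lambda_k$ of $(a_1,\dots,a_4)$ satisfy $\sum_{k\le4}\lambda_ka_k=0$. Hence

$$(\lambda_1\ell_1+\lambda_2\ell_2)^{2d}-(\lambda_3\ell_3+\lambda_4\ell_4)^{2d}=0.$$

Expanding gives a relation $\sum_{k\le4}\ell_k^dp_k=0$ with

$$D:=\sum_kp_k(a_k)=\sum_{m=0}^{2d}\binom{2d}m\Big(\lambda_1^m\lambda_2^{2d-m}c_{12}^{\,d-|d-m|}-\lambda_3^m\lambda_4^{2d-m}c_{34}^{\,d-|d-m|}\Big).$$

If $D\ne0$, Lemma 2.3 applies with $q=0$, after changing the signs of all $p_k$ if necessary.

The function $D$ is a polynomial in the directions. It equals $1-2^{1-d}\ne0$ when $a_2,a_3,a_4$ are orthonormal and $a_1=(a_3+a_4)/\sqrt2$. So its zero set in the connected manifold $(\mathbb S^2)^4$ has measure zero. ∎

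**5.3. Order ten.** The synthetic experiments of [7] use order $10$ and crossing angles of $80^\circ$ and $60^\circ$. For mixtures (1.1) of order $10$, these angles behave differently. Since $\cos80^\circ<1/5$, all pairs and triples with angles at least $80^\circ$ are exact.

For a $60^\circ$ crossing, take $c=1/2$ and

$$q=\ell_1^4\ell_2-2\ell_1^3\ell_2^2+2\ell_1^2\ell_2^3-\ell_1\ell_2^4.$$

In suitable polar coordinates on the plane of the pair, $q=\frac3{16}r^5\cos3\varphi$, so $\|q\|^2=9/80$. The nonzero coefficients of $q^2$ in $\ell_1,\ell_2$ are $1,-4,8,-10,8,-4,1$. By (2.4),

$$\langle h,q^2\rangle=2(c^2-4c^3+8c^4)-10c^5=\tfrac3{16}.$$

Thus $N(q)=-3/40$. As in Theorem 3.1(ii), every set containing a $60^\circ$ crossing fails at order $10$.

## 6. Conclusion

At high order, the trace regularizer of [7] selects the fiber Gram matrix precisely when all crossing angles are at least $\arccos(1/3)$. Two remarks delimit the meaning of this result.

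First, failure concerns exactness, and the loss in objective value is small at high order. If $f=\sum_iq_i^2$, then Gershgorin's theorem gives

$$\sum_kw_k\le\sum_kf(a_k)=\sum_{i,k}\langle q_i,\ell_k^d\rangle^2\le\big(1+(K-1)\gamma^d\big)\sum_i\|q_i\|^2.$$

Second, the threshold belongs to the regularizer. The matrix $X_0$ is a rescaled catalecticant of $f$ [12], so it can be computed linearly from $f$; positivity of the catalecticant is the constraint used in [2]. It is also a standard observation that symmetrization of tensors is an orthogonal projection. Consequently, $X_0$ uniquely minimizes $\|E^{-1/2}XE^{-1/2}\|_F$ among the Gram matrices of $f$. So the $\ell_2$ norm of the generalized eigenvalues selects $X_0$ at every angle, although their $\ell_1$ norm does not.

It remains open whether the cube diagonals, and all triples with $1/5<\gamma\le1/3$, are exact at every order.

## Appendix A. Proofs of the estimates in section 4

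**Proof of Lemma 4.3.** Let $v\in\Pi_{\mathbb C}$ be a unit vector. Up to a unimodular factor, $v=p\cos\omega+iq\sin\omega$, where $p,q$ are real and orthonormal and $0\le\omega\le\pi/4$. Put $\beta=T(v,v,\bar v)$, so that $\Gamma(v)=\beta v+\Gamma_\perp$ with $\Gamma_\perp$ Hermitian-orthogonal to $v$.

The vector $M=T(v,\bar v,\cdot)=\Gamma(p)\cos^2\omega+\Gamma(q)\sin^2\omega$ is real, and $|M|\le\kappa$. Hence

$$|\beta|=|M\cdot v|\le|M|\cos\omega\le\kappa\cos\omega. \tag{A.1}$$

Also,

$$|\Gamma(v)|^2=|\Gamma(p)\cos^2\omega-\Gamma(q)\sin^2\omega|^2+4\cos^2\omega\sin^2\omega\,|T(p,q,\cdot)|^2.$$

The parallelogram law and Lemma 4.2 give

$$2|\beta|^2+|\Gamma_\perp|^2\le|M|^2+|\Gamma(v)|^2\le2\kappa^2=\tfrac14. \tag{A.2}$$

Put $\delta=\frac14-2|\beta|^2$. By (A.1) and (A.2), $\delta\ge\frac14\sin^2\omega$ and $\delta\ge|\Gamma_\perp|^2$.

For $z=\xi a+v$, we have $|y|^2=2|\xi-\beta|^2+2|\Gamma_\perp|^2$. Expanding shows that

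$$\begin{aligned}|z|^4-|y|^2&=\big(|\xi|^2-\tfrac12\big)^2+|\xi+2\beta|^2+3\delta-2|\Gamma_\perp|^2\\&\ge\big(|\xi|^2-\tfrac12\big)^2+|\xi+2\beta|^2+\delta.\end{aligned} \tag{A.3}$$

By homogeneity, $|y|\le|z|^2$ everywhere.

We keep the normalization $|v|=1$. At the point $z/|z|$, the quantity $\eta^2$ is the left side of (A.3) divided by $(1+|\xi|^2)^2$. So $\eta^2\ge1/16$ if $|\xi|\ge1$. If $|\xi|\le1$, then $4\eta^2$ is at least the right side of (A.3).

(i) Under $\sigma$, the vector $v$ is uniform on the unit sphere of $\Pi_{\mathbb C}$, and $\xi$ is independent of $v$ with a bounded density on $\mathbb C$. The region $|\xi|\ge1$ contributes at most $e^{-d/80}$ to $\int e^{-d\eta^2/5}d\sigma$. On $|\xi|\le1$, the integrand is at most

$$\exp\big(-c_0d\,|\xi+2\beta|^2-c_0d\sin^2\omega\big).$$

Integration in $\xi$ gives a factor $C/d$. In real orthonormal coordinates on $\Pi$, $\sin2\omega=2|\operatorname{Im}(v_1\bar v_2)|$. This is the absolute value of a coordinate of the Hopf map, so it is uniform on $[0,1]$. Integration in $v$ therefore gives a factor $Cd^{-1/2}$. Since $\Theta^2=d^{-1}e^{-d\eta^2/5}$, part (i) follows.

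(ii) The claim is trivial unless $\eta$ is below a small absolute constant. In that case $v\ne0$, and in our normalization $|\xi|\le1$, so rescaling affects only the constants. By (A.3), the quantities $|\xi|^2-\frac12$, $\xi+2\beta$, and $\Gamma_\perp$ are all $O(\eta)$. Hence $|\xi|\ge1/2$ and $y=\frac3{\sqrt2}\xi v+O(\eta)$. Solving for $v$ gives the claim. ∎

**Proof of Lemma 4.4.** In the chart $\xi=1$, put $F(v):=y(a+v)=\sqrt2(v-\Gamma(v))$.

*Inverting $F$.* By (A.2), $|\Gamma(v)|\le\frac12|v|^2$. Polarization and the parallelogram law give $|T(v,v',\cdot)|\le\frac12|v||v'|$ for complex $v,v'$. So $\Gamma$ is $\frac12$-Lipschitz on the ball $|v|\le\frac12$. For $|y|<\frac12$, the map $v\mapsto y/\sqrt2+\Gamma(v)$ is a contraction of this ball. Its fixed point $v(y)$ is a holomorphic inverse of $F$.

By (A.1), $|F(v)|\ge\sqrt2(|v|-\kappa|v|^2)$. The right side increases with $|v|$ on $[0,\frac12]$, and it equals $r:=9/25$ at $|v|=v_0$. Thus

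$$|y|\le r\quad\Longrightarrow\quad|v(y)|\le v_0. \tag{A.4}$$

*Bounding $g_3$.* Up to sign, any other direction is $a_j=ca+st$, where $0\le c\le\frac13$, $s=\sqrt{1-c^2}$, and $t\in\Pi$ is a unit vector. For $|v|\le v_0$, we have $|v-v_0t|^2\le2v_0^2-2v_0\operatorname{Re}(t\cdot v)$. Therefore

$$|\ell_j(a+v)|^2\le(c+sv_0)^2-\frac{cs}{v_0}|v-v_0t|^2.$$

The number $c+sv_0$ increases with $c$ on $[0,\frac13]$, and it equals $\frac35=\sqrt r$ at $c=\frac13$. For $c\ge\frac16$, the coefficient $cs/v_0$ is bounded below. For $c\le\frac16$, we have $c+sv_0<\frac12$ and $|v-v_0t|\le1$. In both cases,

$$|\ell_j(a+v)|^2\le r\exp(-c_0|v-v_0t|^2).$$

Fix $y$ with $|y|=r$, and put $\zeta(\tau)=a+v(\tau y)$ for $|\tau|\le1$. Let $\tau_0y$ be a point of the circle $\{\tau y:|\tau|=1\}$ nearest to $F(v_0t)$. Since $F$ is Lipschitz, on this circle

$$|v(\tau y)-v_0t|\ge c_0|\tau y-F(v_0t)|\ge\tfrac12c_0r|\tau-\tau_0|.$$

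The form $g_3$ has at most three terms. With (A.4), a Gaussian integral gives

$$\oint_{|\tau|=1}|g_3(\zeta(\tau))|\,|d\tau|\le Cd^{-1/2}r^d. \tag{A.5}$$

*The expansion.* The map $y/W$ is a local coordinate system at $a$ in the chart $\xi=1$. Let $g_3/W^d=\sum_{m\ge0}G_m(y/W)$ be the Taylor expansion into homogeneous parts. The $G_m$ are real, and truncation at $m=d$ gives (4.2).

Put $w(\tau)=W(\zeta(\tau))$. Along $\zeta$, the expansion reads

$$g_3(\zeta(\tau))\,w(\tau)^{-d}=\sum_m\big(\tau/w(\tau)\big)^mG_m(y)$$

for small $\tau$. By (A.4), $|w|\ge\frac{16}{25}$ on the closed unit disc. Also $|w'|\le C$ there, because $v(\cdot)$ is Lipschitz. Changing variables in the residue, as in the Lagrange–Bürmann formula, gives

$$G_m(y)=\frac1{2\pi i}\oint_{|\tau|=1}g_3(\zeta(\tau))\,w(\tau)^{m-d}\Big(1-\frac{\tau w'(\tau)}{w(\tau)}\Big)\frac{d\tau}{\tau^{m+1}}.$$

For $m\le d$ and $|y|=r$, (A.5) now yields $|G_m(y)|\le Cd^{-1/2}r^d(25/16)^{d-m}$. By homogeneity, this is (4.3).

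Finally, let $|z|=1$ and $\lambda=e^{-\eta^2/10}$. Then $\lambda\ge|y|$ and $\lambda\ge\frac9{10}$. Since $\frac32\cdot\frac9{16}=\frac{27}{32}\le\frac{15}{16}\lambda$,

$$\sum_{m=0}^d|W^{d-m}G_m(y)|\le Cd^{-1/2}\lambda^d\sum_{j\ge0}\Big(\frac{15}{16}\Big)^j\le C\Theta.\qquad∎$$
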